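\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1}\par\smallskip}
\newcommand{\done}{\hfill$\square$\medskip}

\title{Sub-Gaussian Generalization for Structure Regularization:\\ Upper and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalization risk of structure regularization has been analyzed through uniform stability. With stability $\beta$ and $m$ training samples, the stability term in Sun's original bound is $\beta\sqrt{m\ln\delta^{-1}}$. Results from 2026 reduce it to $\beta\ln\delta^{-1}$, which is optimal for general uniformly stable algorithms. We show that the regularized minimizer does better. For every strength of structure regularization, its stability term is at most of order $\beta\sqrt{\ln(m/\delta)}$. When training and evaluation use the same loss, as in ordinary $L_2$-regularized learning with a bounded convex loss, it is at most of order $\beta\sqrt{\ln\delta^{-1}}$. A lower bound shows that the first result is optimal up to constants for $\delta\le 1/m$ whenever the samples are decomposed. The results hold for arbitrary structures, in any dimension, and without smoothness of the gradients.
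\end{abstract}

\section{Introduction}

Structured prediction models assign many interdependent tags to one input, and rich dependencies among the tags can cause overfitting. Sun \cite{sun} proposed to control this by \emph{structure regularization}: each training sample of size $n$ is cut into $\alpha$ mini-samples before an $L_2$-regularized model is fitted. Put
\begin{equation}\label{beta}
\beta=\frac{d\tau^2\rho^2v^2n^2}{m\lambda\alpha},\qquad p=\ln\delta^{-1}\ge1,
\end{equation}
with the parameters recalled in Section \ref{settings}. For losses in $[0,\gamma]$, the main theorem of \cite{sun} states that, with probability at least $1-\delta$, the generalization risk exceeds the empirical risk by at most $O(\beta\sqrt{mp}+\gamma\sqrt{p/m})$. The second term is present even for a fixed predictor. We call the first the \emph{stability term}.

The proof in \cite{sun} follows Bousquet and Elisseeff \cite{be}, so later work on uniform stability improves it directly. Feldman and Vondr\'ak obtained the stability terms $\sqrt{\beta\gamma p}$ \cite{fv18} and $\beta(p+\ln m)\ln m$ \cite{fv19}. Bousquet, Klochkov and Zhivotovskiy \cite{bkz} obtained $\beta p\ln m$. The closest work is by Nguyen-Cung and Nguyen \cite{nn1,nn2}, who removed the last logarithm and reached
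\begin{equation}\label{sota}
O\big(\beta p+\gamma\sqrt{p/m}\big).
\end{equation}
Apart from the trivial cap $\gamma$, this bound is optimal among uniformly stable algorithms \cite{nn2}; see also \cite{dew}. It is also the best worst-case bound we know for regularized minimizers of general convex losses. Dimension-free uniform convergence fails for such losses \cite{ssss,feldman}, so it offers no alternative.

We show that \eqref{sota} is not the true rate for the regularized minimizer. The reason is a property that uniform stability does not capture. Under \emph{every} distribution on training sets, including dependent ones, the fluctuation of the minimizer is dominated by that of a linear statistic of the samples. We apply this property to the training set conditioned on overfitting.

Several tools come from earlier work. Selecting samples from pairs by random signs is the device of \cite{sz}, and dyadic scales are used in \cite{bkz}. Reducing correlations by revealing coordinates is the pinning method \cite{mont,rt}. Decompositions into weakly correlated measures at a small entropy cost are due to Austin \cite{austin} and Eldan \cite{eldan}, and Lemma \ref{decomp} is a variant of these. Our lower bound uses a loss from \cite{ssss} and the idea of exponentially many rare features \cite{ssss,feldman,dew}.

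We make two contributions:
\begin{itemize}
\item For upper bounds, we replace $\beta p$ in \eqref{sota} by $\beta\sqrt{p+\Lambda}$, where $\Lambda=\ln(e+\min\{m,\gamma/\beta\})$. For the risk on decomposed samples, and in particular for $\alpha=1$, we remove $\Lambda$ as well.
\item For lower bounds, we show that $\beta\sqrt p$ is attained for every $\alpha\ge2$. This determines the worst-case deviation up to constants when $p$ is at least of order $\Lambda$.
\end{itemize}

\section{Structure Regularization}

This section recalls the model, develops a stronger form of stability, and states the bounds. All proofs are collected in Section \ref{proofs}. The letter $C$ denotes a universal constant that may change between occurrences.

\subsection{Settings}\label{settings}

A sample $z=(x,y)$ has $n$ positions, with feature vectors $x_{(k)}\in[-v,v]^d$ and tags $y_{(k)}$. The training set $S=(z_1,\dots,z_m)$ is i.i.d. Nothing is assumed about the dependencies inside a sample. As in \cite{sun}, $\|x\|_2=\|\sum_kx_{(k)}\|_2$, which is at most $n'v\sqrt d$ for an input of size $n'$.

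Models are indexed by a separable Hilbert space $\mathcal F$. A model $g$ gives a real score $g(x,k)$, which may depend on the whole input and need not be linear in $g$. The point-wise loss is $\ell_\tau(g,z,k)=c_\tau(g(x,k),y_{(k)})\ge0$. All maps are assumed measurable. We use the hypotheses of \cite{sun}:
\begin{itemize}
\item[(A1)] The cost $c_\tau$ is $\tau$-Lipschitz in the score, and $\ell_\tau$ is convex and differentiable in $g$.
\item[(A2)] Scores are $\rho$-admissible: $|g(x,k)-g'(x,k)|\le\rho\|g-g'\|\,\|x\|_2$.
\item[(A3)] Every trained model $f$ satisfies $\ell_\tau(f,z,k)\le\gamma$ on every full-size sample $z$.
\end{itemize}
Both (A1) and (A2) apply to samples and to mini-samples. In \cite{sun}, the inequality in (A2) is displayed for a trained model and its leave-one-out version. We read it as a Lipschitz condition on the model class and use it for all $g,g'\in\mathcal F$.

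\subsection{Structure Regularization}

Each sample $z$ is split into mini-samples $z_{(1)},\dots,z_{(\alpha)}$ of size $n/\alpha$. If the split is random, we regard its randomness as part of $z$. The full loss and the decomposed loss are
\[
L(g,z)=\frac1n\sum_{k=1}^n\ell_\tau(g,z,k),\qquad
\phi(g,z)=\frac1n\sum_{j=1}^{\alpha}\sum_{k=1}^{n/\alpha}\ell_\tau(g,z_{(j)},k).
\]

\begin{definition}[Structure and weight regularization]
The trained model is
\begin{equation}\label{erm}
f=\operatorname*{argmin}_{g\in\mathcal F}\Big(\frac1m\sum_{i=1}^m\phi(g,z_i)+\frac\lambda2\|g\|^2\Big).
\end{equation}
Its generalization risk is $R(f)=\E_zL(f,z)$, and its empirical risk is $R_e(f)=\frac1m\sum_iL(f,z_i)$.
\end{definition}

Put $G=\tau\rho nv\sqrt d$. Then $L$ is $G$-Lipschitz in $g$, $\phi$ is $(G/\alpha)$-Lipschitz, and $\beta=G^2/(m\lambda\alpha)$.\footnote{For mini-samples of unequal sizes $n_j$, these facts and our upper bounds hold with $\alpha$ replaced by any uniform lower bound on $n^2/\sum_jn_j^2$.}

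\subsection{Stability under Dependent Selection}

We study training sets formed by selecting one sample from each of $m$ pairs. After rescaling, \eqref{erm} takes the following form.

\begin{definition}[Selection model]\label{model}
Let $\varphi_i^+,\varphi_i^-$, $1\le i\le m$, be convex, differentiable, $1$-Lipschitz functions on $\mathcal F$. For $s\in[-1,1]^m$, let $w(s)$ be the minimizer of
\[
F_s(g)=\sum_{i=1}^m\Big(\frac{1+s_i}2\varphi_i^+(g)+\frac{1-s_i}2\varphi_i^-(g)\Big)+\frac12\|g\|^2 .
\]
\end{definition}

Below, $\sigma\in\{\pm1\}^m$ has an arbitrary law $Q$, and $K$ is the Kullback--Leibler divergence of $Q$ from the uniform law.

\begin{lemma}[Stability vs.\ covariance]\label{var}
Let $\nu=\E\sigma$, $t_i=\frac12\nabla(\varphi_i^+-\varphi_i^-)(w(\nu))$ and $T=\sum_i(\sigma_i-\nu_i)t_i$. Then
\[
T=\nabla F_\sigma(w(\nu)),\qquad \|w(\sigma)-w(\nu)\|\le\|T\|.
\]
If $\|\Cov\sigma\|_{\rm op}\le\kappa$ and at most $k$ coordinates of $\sigma$ are non-constant, then $\E\|T\|^2\le\kappa k$.
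\end{lemma}

This lemma leads to two bounds on the correlation between the selection and the losses.

\begin{proposition}[Correlation vs.\ divergence]\label{general}
Let $h_1,\dots,h_m$ be convex, differentiable and $1$-Lipschitz, with $0\le h_i(w(s))\le M$ for all $s\in\{\pm1\}^m$. Then
\[
\Big|\E\frac1m\sum_i\sigma_ih_i(w(\sigma))\Big|
\le C\sqrt{K+\ln(e+\min\{m,M\})}+CM\sqrt{\frac{K+1}m}.
\]
\end{proposition}

\begin{proposition}[Correlation for the training loss]\label{matched}
If $0\le\varphi_i^\pm(w(s))\le M$ for all $i$ and all $s\in\{\pm1\}^m$, then
\[
\Big|\E\frac1m\sum_i\sigma_i(\varphi_i^--\varphi_i^+)(w(\sigma))\Big|
\le C\Big(1+\frac M{\sqrt m}\Big)\sqrt{K+1}.
\]
\end{proposition}

\subsection{Reduction of Generalization Risk}

\begin{theorem}[Generalization vs.\ structure regularization]\label{main}
Assume (A1)--(A3), and let $\Lambda=\ln(e+\min\{m,\gamma/\beta\})$. For every $\delta\in(0,1/e]$, with probability at least $1-\delta$,
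\begin{equation}\label{mainbound}
|R(f)-R_e(f)|\le C\,\frac{d\tau^2\rho^2v^2n^2}{m\lambda\alpha}\sqrt{\ln\delta^{-1}+\Lambda}
+C\gamma\sqrt{\frac{\ln\delta^{-1}}m}.
\end{equation}
\end{theorem}

For $\delta\le1/m$, the right side is $O((\beta+\gamma/\sqrt m)\sqrt p)$. The stability term of \cite{sun} is then divided by $\sqrt m$, and that of \eqref{sota} by $\sqrt p$. More generally, the stability term in \eqref{mainbound} has smaller order than that in \eqref{sota} once $p\gg\sqrt\Lambda$. For smaller $p$, one should keep \eqref{sota}.

As an example, take $\beta=\gamma/\sqrt m$, which corresponds to the usual scaling $\lambda\propto m^{-1/2}$. Then \eqref{sota} gives $\gamma p/\sqrt m$, which is vacuous at $p=\sqrt m$. For all $\delta\le1/m$, Theorem \ref{main} gives $O(\gamma\sqrt{p/m})$, the rate of Hoeffding's inequality for one fixed predictor.

When the model is evaluated on decomposed samples, $\Lambda$ is not needed.

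\begin{theorem}[Generalization of the decomposed risk]\label{second}
Assume (A1), (A2), and $\phi(f,z)\le\gamma$ for every trained model $f$ and every $z$. For every $\delta\in(0,1/e]$, with probability at least $1-\delta$,
\[
\Big|\E_z\phi(f,z)-\frac1m\sum_i\phi(f,z_i)\Big|\le C\Big(\frac\beta\alpha+\frac\gamma{\sqrt m}\Big)\sqrt{\ln\delta^{-1}}.
\]
In particular, if $\alpha=1$, then $|R(f)-R_e(f)|\le C(\beta+\gamma/\sqrt m)\sqrt{\ln\delta^{-1}}$.
\end{theorem}

The case $\alpha=1$ is ordinary $L_2$-regularized learning. In that setting, $\beta p$ improves to $\beta\sqrt p$ at every confidence level.

\subsection{Tightness of the Bound}

\begin{theorem}[Lower bound]\label{lower}
Fix $m,n,d$, positive $\tau,\rho,v,\lambda,\gamma$, a divisor $\alpha\ge2$ of $n$, and an integer $1\le q\le m$. There is a problem satisfying (A1)--(A3) for which, with probability at least $16^{-q}$,
\[
R(f)-R_e(f)\ge\frac1{512}\min\Big\{\gamma,\ \Big(\beta+\frac\gamma{\sqrt m}\Big)\sqrt q\Big\}.
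\]
\end{theorem}

For $p\ge3$, take $q=\min\{m,\lfloor p/3\rfloor\}$, so that $16^{-q}>\delta$. If $\alpha\ge2$ and $\Lambda=O(p)$, Theorems \ref{main} and \ref{lower} show that the best possible bound has order $\min\{\gamma,(\beta+\gamma/\sqrt m)\sqrt p\}$.

\section{Proofs}\label{proofs}

We write $\Ent$ for Shannon entropy and $I$ for mutual information, both in nats. The Euclidean norm on $\mathbb R^m$ is $|\cdot|$, and $\|U\|_{L^2}=(\E\|U\|^2)^{1/2}$.

\subsection{Auxiliary Lemmas}

\pf{Lemma \ref{var}}
Since $\nabla F_\nu(w(\nu))=0$ and $F_s$ is affine in $s$, we have $\nabla F_\sigma(w(\nu))=T$. The distance bound follows because $F_\sigma$ is $1$-strongly convex. For each vector $b$ of an orthonormal basis of $\mathcal F$, we have $\E\ip Tb^2\le\kappa\sum_i\ip{t_i}b^2$, where $i$ runs over the non-constant coordinates. Sum over $b$ and use $\|t_i\|\le1$.\done

The total correlation of $Q$ is $\TC(Q)=\sum_i\Ent(\sigma_i)-\Ent(\sigma)\ge0$. A \emph{decomposition} of $Q$ is a random law $Q'$ with countably many values and $\E Q'=Q$. Equivalently, $Q'$ is the law of $\sigma$ given a discrete, possibly randomized, observation $\omega$. Let $\nu$ and $\nu'$ be the means of $Q$ and $Q'$. The definitions and Pinsker's inequality give
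\begin{equation}\label{tc}
\TC(Q)-\E\TC(Q')=\sum_iI(\sigma_i;\omega)-I(\sigma;\omega),\qquad
I(\sigma_i;\omega)\ge\tfrac12\E(\nu_i'-\nu_i)^2 .
\end{equation}

\begin{lemma}[Decomposition]\label{decomp}
Let $Q$ have at most $k\ge1$ non-constant coordinates, and let $u\ge2$. There is a decomposition $Q'$ such that, almost surely, $\|\Cov_{Q'}\sigma\|_{\rm op}\le6$ and $w(\operatorname{supp}Q')$ has diameter at most $4u\sqrt k$. Moreover,
\begin{equation}\label{cost}
\E|\nu'-\nu|^2\le4\big(\TC(Q)-\E\TC(Q')\big)+12/u .
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
Put $\Phi(Q)=\TC(Q)+|\nu|^2/4$. By \eqref{tc}, every decomposition of every law satisfies
\begin{equation}\label{phi}
\E\Phi(Q')-\Phi(Q)\le I(\sigma;\omega)-\tfrac14\E|\nu'-\nu|^2 .
\end{equation}
We work in rounds of two steps.

First, choose a decomposition minimizing $\E\Phi$. A minimizer with finitely many components exists, because the graph of the continuous function $\Phi$ on the simplex of laws has a compact convex hull. Consider a component with mean $\bar\nu$, and a unit eigenvector $b$ of its covariance with eigenvalue $\theta$. Within this component, observe $\omega=\pm1$ with probabilities $(1\pm\varepsilon\ip b{\sigma-\bar\nu})/2$, for a small $\varepsilon>0$. The mean moves by $\pm\varepsilon\theta b$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives $I(\sigma;\omega)\le\varepsilon^2\theta$. Minimality and \eqref{phi} imply $0\le\varepsilon^2(\theta-\theta^2/4)$. Hence every component has covariance norm at most $4$.

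Second, within each component, observe whether
\[
\|w(\sigma)-w(\bar\nu)\|\le2u\sqrt k .
\]
By Lemma \ref{var} and Markov's inequality, this fails with probability at most $u^{-2}\le1/4$. A bit with mean $t$ has entropy at most $2\sqrt t$, so by \eqref{phi} the observation raises $\E\Phi$ by at most $2/u$. On success, stop. The conditional law then has the required diameter, and its covariance norm is at most $4\cdot\frac43\le6$. On failure, start a new round from the conditional law.

The expected number of rounds is at most $4/3$, and $\Phi$ is bounded. The final law therefore satisfies $\E\Phi(Q')\le\Phi(Q)+3/u$, which is \eqref{cost}.\done

\begin{lemma}[Decomposition at many scales]\label{scales}
Let $m=k_0\ge k_1\ge\dots\ge k_J\ge1$ be integers, and let $u_0,\dots,u_J\ge2$. One can construct $\sigma\sim Q$, an independent uniform index $\iota\in\{1,\dots,m\}$, a filtration $\mathcal A_0\subset\dots\subset\mathcal A_J$, and $\mathcal A_l$-measurable index sets $B_l$ of size $k_l$, with the following properties. Here $Q_l$ is the law of $\sigma$ given $\mathcal A_l$, and $\nu^l$ is its mean.
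\begin{itemize}
\item[(a)] Given $\mathcal A_l$, the index $\iota$ is uniform on $B_l$ and independent of $\sigma$.
\item[(b)] Under $Q_l$, the coordinates outside $B_l$ are constant and the covariance norm is at most $6$. The diameter of $w(\operatorname{supp}Q_l)$ is at most $r_l=4u_l\sqrt{k_l}$.
\item[(c)] Put $\eta_0=\E|\nu^0|^2$ and $\eta_l=\E\sum_{i\in B_l}(\nu_i^l-\nu_i^{l-1})^2$ for $l\ge1$. Then
\[
\eta_0\le4K+6,\qquad P:=\sum_{l=0}^J\eta_l\le4K+12\sum_{l=0}^J\frac1{u_l}.
\]
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.}
Let $B_0=\{1,\dots,m\}$, and make the observation of Lemma \ref{decomp} with $(k_0,u_0)$. Stage $l\ge1$ has three steps. Draw a uniform $k_l$-subset $B_l$ of $B_{l-1}$ using fresh randomness. Observe the coordinates of $\sigma$ outside $B_l$. Then apply Lemma \ref{decomp}, with $(k_l,u_l)$, to the conditional law. Let $\mathcal A_l$ record all sets and observations through stage $l$. Finally, draw $\iota$ uniformly from $B_J$. Properties (a) and (b) hold by construction.

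For (c), let $\Theta_l=\E\TC(Q_l)$. When $\omega$ consists of the coordinates outside $B_l$,
\[
\sum_{i\notin B_l}I(\sigma_i;\omega)=\sum_{i\notin B_l}\Ent(\sigma_i)\ge\Ent(\omega)=I(\sigma;\omega).
\]
By \eqref{tc}, the expected squared movement of the means in $B_l$ during this observation is at most twice the expected decrease of $\TC$. The movement caused by Lemma \ref{decomp} is an orthogonal martingale increment. Hence
\[
\eta_l\le4(\Theta_{l-1}-\Theta_l)+12/u_l\qquad(l\ge1).
\]
Also, $K=\TC(Q)+\sum_i(\ln2-\Ent(\sigma_i))\ge\TC(Q)+|\nu|^2/2$. With \eqref{cost}, this gives $\eta_0\le4(K-\Theta_0)+12/u_0$. Sum these inequalities and use $\Theta_l\ge0$.\done

The next two proofs share some notation. Let $U$ be a function of $(\iota,\sigma)$, possibly also depending on $\mathcal A_0$. Put
\[
U_l=\E[U\mid\mathcal A_l,\iota]\quad(0\le l\le J),\qquad U_{J+1}=U,\qquad\Delta_lU=U_l-U_{l-1}.
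\]
By (a), $U_l$ is the $Q_l$-average of $U(\iota,\cdot)$. The supports of the $Q_l$ are nested. So if $U(\iota,\cdot)$ is a $1$-Lipschitz function of $W=w(\sigma)$, then $\|\Delta_lU\|\le r_{l-1}$ almost surely. For $\xi=\sigma_\iota$, property (a) and the orthogonality of martingale increments give
\begin{equation}\label{mart}
\E\xi_0^2=\frac{\eta_0}m,\qquad
\E(\Delta_l\xi)^2=\frac{\eta_l}{k_l}\ \ (1\le l\le J),\qquad
\E[\xi U]=\E[\xi_0U_0]+\sum_{l=1}^{J+1}\E[\Delta_l\xi\,\Delta_lU].
\end{equation}

\subsection{Proofs of the Main Results}

\pf{Proposition \ref{general}}
Let $k_1=2^{J-1}$ be the largest power of two not exceeding $\min\{m,\max\{1,M^2\}\}$. Apply Lemma \ref{scales} with $k_l=2^{J-l}$ for $l\ge1$ and with all $u_l=2$. Then
\[
r_l=8\sqrt{k_l},\qquad P\le4K+6(J+1),\qquad J\le C\ln(e+\min\{m,M\}).
\]
We must bound $\E[\xi H]$ for $H=h_\iota(W)$, and we expand it by \eqref{mart}.

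\emph{End terms.} We have $|H_0|\le M$, $|\Delta_1H|\le\min\{M,8\sqrt m\}\le8\sqrt{2k_1}$, and $|\Delta_{J+1}H|\le8$. The corresponding three terms have total absolute value at most
\begin{equation}\label{ends}
M\sqrt{\eta_0/m}+8\sqrt{2P}+8.
\end{equation}
If $J=1$, we are done. Otherwise, let $a=\nabla h_\iota(W)$ and $c_j=\|\Delta_ja\|_{L^2}$. Since $\|a\|\le1$, we have $\sum_{j=1}^{J+1}c_j^2\le1$. For $2\le l\le J$, write
\[
\Delta_lH=\ip{a_{l-1}}{\Delta_lW}+\mu_l .
\]

\emph{Nonlinear terms.} Let $V^l=\E[\ip{a-a_l}{W-W_l}\mid\mathcal A_l,\iota]$. By orthogonality,
\[
V^l=\sum_{j=l+1}^{J+1}\E[\ip{\Delta_ja}{\Delta_jW}\mid\mathcal A_l,\iota],
\qquad\text{so}\qquad\|V^l\|_{L^2}\le\sum_{j=l+1}^{J+1}c_jr_{j-1}.
\]
Convexity gives $h_\iota(g)\ge H+\ip a{g-W}$ for every $g$. Averaging over $Q_l$, which is a finite sum, yields
\[
h_\iota(g)\ge H_l+\ip{a_l}{g-W_l}-V^l\qquad\text{simultaneously for all }g\in\mathcal F.
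\]
Jensen's inequality gives $H_j\ge h_\iota(W_j)$. Therefore $H_j\ge H_l+\ip{a_l}{W_j-W_l}-V^l$ for all $j,l\le J$. Applying this to the indices $l-1$ and $l$ in both orders, we obtain
\[
-V^{l-1}\le\mu_l\le V^l+\ip{\Delta_la}{\Delta_lW}.
\]
It follows that
\[
\|\mu_l\|_{L^2}\le2\sum_{j=l}^{J+1}c_jr_{j-1}=16\sqrt{2k_l}\sum_{j=l}^{J+1}2^{-(j-l)/2}c_j .
\]
Now use \eqref{mart}, and then Cauchy--Schwarz for each fixed value of $j-l$:
\begin{equation}\label{nonlin}
\sum_{l=2}^J|\E[\Delta_l\xi\,\mu_l]|\le16\sqrt2\sum_{l=2}^J\sum_{j=l}^{J+1}2^{-(j-l)/2}\sqrt{\eta_l}\,c_j\le C\sqrt P .
\end{equation}

\emph{Linear terms.} Let $\Gamma^l=\E[(\xi-\xi_l)(W-W_l)\mid\mathcal A_l,\iota]$. For a real function $U$ of $\sigma$, the vector $b=(\Cov_{Q_l}(\sigma_i,U))_i$ satisfies
\[
|b|^2=\Cov_{Q_l}(\ip b\sigma,U)\le|b|\sqrt{6\operatorname{Var}_{Q_l}U},
\]
so $|b|^2\le6\operatorname{Var}_{Q_l}U$. Sum this over the coordinates of $W$ in an orthonormal basis. Their total variance is at most $6k_l$ by Lemma \ref{var}. Since $\iota$ is conditionally uniform on $B_l$, we get $\E\|\Gamma^l\|^2\le36$.

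The law of total covariance and summation by parts give
\begin{align*}
\sum_{l=2}^J\E[\Delta_l\xi\,\ip{a_{l-1}}{\Delta_lW}]
&=\sum_{l=2}^J\E\ip{a_{l-1}}{\Gamma^{l-1}-\Gamma^l}\\
&=\E\ip{a_1}{\Gamma^1}-\E\ip{a_J}{\Gamma^J}+\sum_{l=2}^J\E\ip{\Delta_la}{\Gamma^l}.
\end{align*}
The absolute value is at most $12+6\sum_{l=2}^Jc_l\le12+6\sqrt J$. Adding \eqref{ends} and \eqref{nonlin} proves the proposition.\done

\pf{Proposition \ref{matched}}
Let $q=\lceil K\rceil+1$. If $q>m$, the trivial bound $M$ suffices. Otherwise, choose $J\ge1$ with $q2^{J-1}\le m<q2^J$. Apply Lemma \ref{scales} with $k_l=q2^{J-l}$ for $l\ge1$ and $u_l=2^{1+(J-l)/4}$ for $l\ge0$. The sum of the $1/u_l$ is bounded, and $r_l\le8\sqrt q\,2^{3(J-l)/4}$. Thus
\begin{equation}\label{sums}
P\le Cq,\qquad r_J=8\sqrt q,\qquad\sum_{l=1}^J\frac{r_{l-1}}{k_l}\le\frac C{\sqrt q}.
\end{equation}

Let $\bar w=w(\nu^0)$, and take $t_i$ and $T$ from Lemma \ref{var} applied to $Q_0$. Then $\|W-\bar w\|\le\|T\|$ and $\E\|T\|^2\le6m$. The residuals
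\[
e_i^\pm(g)=\varphi_i^\pm(g)-\varphi_i^\pm(\bar w)-\ip{\nabla\varphi_i^\pm(\bar w)}{g-\bar w}
\]
are nonnegative and $2$-Lipschitz, and they vanish at $\bar w$. Since $W$ minimizes $F_\sigma$,
\[
0\ge F_\sigma(W)-F_\sigma(\bar w)=\ip T{W-\bar w}+\tfrac12\|W-\bar w\|^2+\sum_ie_i^{\sigma_i}(W).
\]
Hence $\sum_ie_i^{\sigma_i}(W)\le\|T\|^2/2$, and so $\E e_\iota^\xi(W)\le3$.

Put $U=e_\iota^-(W)-e_\iota^+(W)$ and $Y=\E[e_\iota^-(W)+e_\iota^+(W)]<\infty$. The identity $e_\iota^-(W)+e_\iota^+(W)=2e_\iota^\xi(W)+\xi U$ gives $Y\le6+\E[\xi U]$. We have
\[
\|U_0\|_{L^2}\le2\sqrt{6m},\qquad|\Delta_lU|\le4r_{l-1},\qquad\E|\Delta_lU|\le2Y.
\]
The last two bounds imply $\E(\Delta_lU)^2\le8r_{l-1}Y$. By \eqref{mart}, Cauchy--Schwarz and \eqref{sums},
\[
Y\le6+2\sqrt{6\eta_0}+\sum_{l=1}^J\sqrt{\frac{8\eta_lr_{l-1}Y}{k_l}}+4r_J
\le C\sqrt q+C\sqrt{Y\sqrt q}.
\]
Therefore $Y\le C\sqrt q$.

Finally, let
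\[
N=(\varphi_\iota^--\varphi_\iota^+)(W)=(\varphi_\iota^--\varphi_\iota^+)(\bar w)-2\ip{t_\iota}{W-\bar w}+U.
\]
The first summand on the right is determined by $(\mathcal A_0,\iota)$, so it is orthogonal to $\xi-\xi_0$. Thus
\[
\E[\xi N]=\E[\xi_0N]-\frac2m\E\ip T{W-\bar w}+\E[(\xi-\xi_0)U].
\]
This gives $|\E[\xi N]|\le M\sqrt{\eta_0/m}+12+2Y$, as required.\done

\pf{Theorems \ref{main} and \ref{second}}
Draw $2m$ independent samples $Z=(z_i^+,z_i^-)_{i\le m}$ and independent uniform signs $\sigma$. Train on $S=(z_i^{\sigma_i})_i$. This set has the correct law, and the unselected samples are independent of it. Hence
\[
R(f)-R_e(f)=\E[X\mid S],\qquad X=\frac1m\sum_i\sigma_i\big(L(f,z_i^-)-L(f,z_i^+)\big).
\]
Fix $Z$ and put $\epsilon=G/(\alpha m\lambda)$. The functions $\varphi_i^\pm(g)=(\alpha/\beta)\phi(\epsilon g,z_i^\pm)$ satisfy Definition \ref{model}, and $f=\epsilon w(\sigma)$. Each of the two families $h_i(g)=L(\epsilon g,z_i^\pm)/\beta$ satisfies the hypotheses of Proposition \ref{general} with $M=\gamma/\beta$. So for every $Z$ and every law $Q$ of the signs,
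\[
|\E_QX|\le\psi(K):=C\beta\sqrt{K+\Lambda}+C\gamma\sqrt{(K+1)/m}.
\]

Let $\mathcal E$ be the event $R(f)-R_e(f)>\psi(\ln(2/\delta))$, and suppose $\mathbb P(\mathcal E)\ge\delta/2$. Let $K_Z$ be the divergence from uniform of the law of $\sigma$ given $Z$ and $\mathcal E$. The chain rule gives $\E[K_Z\mid\mathcal E]\le\ln(1/\mathbb P(\mathcal E))\le\ln(2/\delta)$. The event $\mathcal E$ depends only on $S$, and $\psi$ is concave and increasing. Therefore
\[
\E[R(f)-R_e(f)\mid\mathcal E]=\E[X\mid\mathcal E]\le\E[\psi(K_Z)\mid\mathcal E]\le\psi(\ln(2/\delta)).
\]
This contradicts the definition of $\mathcal E$. The same argument bounds the lower tail, which proves Theorem \ref{main}.

For Theorem \ref{second}, replace $L$ by $\phi$ in $X$ and use Proposition \ref{matched} with $M=\alpha\gamma/\beta$. The argument then applies with $\psi(K)=C(\beta/\alpha+\gamma/\sqrt m)\sqrt{K+1}$.\done

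\pf{Theorem \ref{lower}}
We construct one problem for the stability term and one for the sampling term.

\emph{A rare event.} Let $\pi$ be the distribution function of $\mathrm{Bin}(m,1/2)$. Put $t=\lfloor m/4\rfloor$ and $N=\lceil1/(2\pi(t+q))\rceil$. Let $S=(\zeta_1,\dots,\zeta_m)$ be i.i.d.\ uniform on $\Omega=\{0,1\}^N$. Say that $S$ has \emph{type} $j$ if its $j$th column sum is at most $t$ and all other column sums exceed $t+q$. For $i\ge t$ we have $(m-i)/(i+1)\le3$, so $\pi(i+1)\le4\pi(i)$. Thus $S$ has some type with probability
\[
N\pi(t)\big(1-\pi(t+q)\big)^{N-1}\ge\frac{\pi(t)}{4\pi(t+q)}\ge4^{-q-1}\ge16^{-q}.
\]

Let $a(S)\in\mathbb Z^\Omega$ be the histogram of $S$. If $S$ and $S'$ have different types, one column sum differs by more than $q$. Hence
\[
\|a(S)-a(S')\|_2^2\ge\|a(S)-a(S')\|_1\ge2q.
\]
Put $r=\sqrt q/2$, and map each histogram of type $j$ to $r$ times the $j$th basis vector of $\mathbb R^N$. This map is $\frac12$-Lipschitz. By Kirszbraun's theorem, a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Extend the map, and project its values onto the ball of radius $r$. We obtain $b(S)$ for all $S\in\Omega^m$, with
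\[
\|b(S)\|\le r,\qquad\|b(S)-b(S')\|\le\tfrac12\|a(S)-a(S')\|.
\]

\emph{A convex training loss that computes $b(S)$.} On $\mathcal F=\mathbb R^\Omega\times\mathbb R^N$, define
\[
\Psi(a,b)=\max_{S'\in\Omega^m}\Big(\ip{a(S')}a-\ip{b(S')}b-\tfrac12\|a(S')\|^2+\tfrac12\|b(S')\|^2\Big).
\]
This function is convex and $2m$-Lipschitz. At $g_S=(a(S),b(S))$, the term indexed by $S'$ falls short of the term indexed by $S$ by
\[
\tfrac12\|a(S')-a(S)\|^2-\tfrac12\|b(S')-b(S)\|^2 .
\]
This is positive unless the histograms agree. So $\Psi$ is affine near $g_S$, with gradient $(a(S),-b(S))$. Set
\[
\varphi((a,b),\zeta)=\max\{0,\ \Psi(a,b)/m-2a_\zeta+A\},
\]
where $A$ is large enough that the second entry is positive at every $g_S$ and $\zeta$. Convolve $\varphi(\cdot,\zeta)$ with a smooth symmetric probability density of sufficiently small support. The result, still denoted $\varphi$, is nonnegative, convex, smooth and $4$-Lipschitz, and it is unchanged near each of the finitely many $g_S$. The gradient of $\sum_i\varphi(g,\zeta_i)+\frac12\|g\|^2$ at $g_S$ is
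\[
(a(S),-b(S))-2(a(S),0)+(a(S),b(S))=0 .
\]
Thus $g_S$ is the minimizer.

\emph{The evaluation loss.} Let
\[
h((a,b),\zeta)=\Big(\frac1{16}+\sum_j\zeta(j)b_j^2\Big)^{1/2}-\frac14 .
\]
It is nonnegative, convex, smooth and $1$-Lipschitz, and it is at most $r$ at every $g_S$. If $S$ has type $j$, then $h(g_S,\zeta)=r'\zeta(j)$ with $r'\ge r-\frac14\ge r/2$. Its population mean then exceeds its mean on $S$ by at least $r'(\frac12-\frac14)\ge r/8$.

\emph{The structured problem.} Assign distinct numbers $v_\zeta\in[v/2,v]$ to the elements of $\Omega$. Encode $\zeta$ by the sample whose feature values all equal $v_\zeta$, with constant tags. Take $c_\tau(y,y^*)=\tau|y|$. With $\epsilon=G/(8\alpha m\lambda)$ and $\theta=\min\{\beta/16,\gamma/r\}$, define the scores by
\[
\tau\,g(x,k)=\begin{cases}
m\lambda\epsilon^2\varphi(g/\epsilon,\zeta)&\text{if $x$ has size }n/\alpha,\\
\theta\,h(g/\epsilon,\zeta)&\text{if $x$ has size }n.
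\end{cases}
\]
The two cases are distinct because $\alpha\ge2$. Their Lipschitz constants in $g$ are at most $G/(2\alpha)$ and $G/2$. An input of size $n'$ has $\|x\|_2\ge n'v\sqrt d/2$, so (A2) holds. The scores are nonnegative, so (A1) holds. The minimizer of \eqref{erm} is $f=\epsilon g_S$, and (A3) follows from $\theta r\le\gamma$. With probability at least $16^{-q}$,
\begin{equation}\label{low1}
R(f)-R_e(f)\ge\theta r/8=\min\{\beta\sqrt q/256,\ \gamma/8\}.
\end{equation}

\emph{The sampling term.} For the second problem, let $\zeta$ be a fair bit, encoded in the same way, and let every score equal $\gamma\zeta/\tau$. Then $R(f)-R_e(f)$ is $\gamma/(2m)$ times a sum of $m$ independent signs. Split the signs into $q$ groups, each of size at least $m/(2q)$. A sum of $k$ signs has fourth moment at most $3k^2$. By the Paley--Zygmund inequality and symmetry, it is at least $\sqrt k/2$ with probability at least $3/32$. So, with probability at least $16^{-q}$,
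\begin{equation}\label{low2}
R(f)-R_e(f)\ge\gamma\sqrt{q/(32m)}.
\end{equation}
Choosing the problem with the larger of the bounds \eqref{low1} and \eqref{low2} proves the theorem.\done

\section{Conclusions}

The model trained with structure and weight regularization has lighter generalization tails than uniform stability alone can give. For $\delta\le1/m$, its generalization gap is $O((\beta+\gamma/\sqrt m)\sqrt{\ln\delta^{-1}})$, and for $\alpha\ge2$ this rate is optimal up to the trivial cap $\gamma$. For $\alpha=1$, the same upper bound holds at every confidence level.

Two questions remain. We do not know whether $\Lambda$ can be removed from Theorem \ref{main} when $\alpha\ge2$, which matters only for $1\ll\ln\delta^{-1}\ll\Lambda$. Also, our lower bound uses different training and evaluation losses, so it does not show that Theorem \ref{second} is optimal.

\end{document}
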